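# The Price of Privacy in Decomposable Submodular Maximization, Constraint by Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the additive error that differential privacy forces on the maximization of a sum of submodular functions with range $[0,1]$. Chaturvedi, Nguyen and Zakynthinou obtained error $O(r\log n\log(1/\delta)/\varepsilon)$ under any matroid of rank $r$ on $n$ elements, but the known lower bounds concern cardinality constraints. We prove lower bounds for every down-closed constraint.

Let $H$ be the logarithm of the number of feasible sets. If $H/r\to\infty$ and $\delta/\varepsilon\to0$, the optimal error at approximation ratio $\alpha$ is $(\alpha-o(1))H/\varepsilon$, already for coverage functions. For non-monotone functions it is $\Theta(H/\varepsilon)$ under every constraint with sufficiently many feasible sets, at every ratio above $1/4$. For monotone functions on a matroid, the same law holds after restricting to a level of the principal partition. For every matroid, we match these bounds up to constant factors in polynomial time with pure privacy. Finally, we construct a non-matroid constraint under which approximate privacy does beat pure privacy.

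## 1 Introduction

A function $f:2^{\mathcal N}\to\mathbb R$ is submodular if the gain $f(u\mid S)=f(S\cup\{u\})-f(S)$ from a new element $u$ can only decrease as $S$ grows. In public project selection [PSS08] and in data summarization, the objective is often *decomposable*: it is a sum of submodular valuations, one for each agent. The task is to publish a feasible set of large total value while protecting each valuation by differential privacy [DMNS06].

Gupta et al. [GLM+10] gave a private greedy algorithm for monotone valuations under a cardinality constraint. Chaturvedi, Nguyen and Zakynthinou [CNZ20] treated arbitrary matroids. They obtained ratio $1-1/e-\eta$ for monotone valuations and $1/e-\eta$ for non-monotone ones, with additive error $O(r\log n\log(1/\delta)/\varepsilon)$ for constant $\eta$. Ghazi et al. [GKK+24] later removed the factor $\log(1/\delta)$ in the monotone case.

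As evidence of optimality, [CNZ20] cite the lower bound $\Omega(r\log(n/r)/\varepsilon)$ of [GLM+10]. That bound is for the uniform matroid and $\delta=0$, whereas their algorithms handle all matroids and use $\delta>0$. The constraint is public, so an algorithm may be tailored to it. We therefore ask how far the error can be reduced for each given constraint, and whether $\delta>0$ helps.

### 1.1 Our contributions

Let $\mathcal I$ be a down-closed family of feasible sets. Let $r$ be the largest size of a feasible set, and let $H=\log|\mathcal I|$. Our lower bounds make no assumption on running time. The first one identifies the leading constant.

**Theorem 1.1 (Informal).** *If $H/r\to\infty$ and $\delta/\varepsilon\to0$, the optimal additive error of an $(\varepsilon,\delta)$-private algorithm with ratio $\alpha$ is $(\alpha-o(1))H/\varepsilon$. This holds even for coverage valuations.*

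The theorem comes from a sharp threshold. The Exponential Mechanism has expected value at least $\mathrm{OPT}-H/\varepsilon$. We construct random instances with expected optimum $(1-o(1))H/\varepsilon$ or more, on which every private algorithm has expected value $o(H/\varepsilon)$. The hypothesis covers cardinality constraints with $n/r\to\infty$, as well as the forests and the matchings of a complete graph.

For non-monotone valuations, the order of the error is the same without any hypothesis on $H/r$.

**Theorem 1.2 (Informal).** *For non-monotone valuations, any fixed $\alpha>1/4$, and any constraint with $H$ above a constant, the optimal error is $\Theta(H/\varepsilon)$. This holds even when $\delta$ is a small constant times $\varepsilon$. The statement fails at $\alpha=1/4$.*

For monotone valuations, some parts of a matroid can be handled without reading the data. Let $C_\alpha$ be the smallest maximizer of $\alpha|X|-\operatorname{rk}(X)$, and let $H_\alpha$ be the logarithm of the number of independent subsets of $C_\alpha$. For example, suppose we may choose one element from each of several parts of sizes $n_i$. Then $H_\alpha$ is the sum of $\log(n_i+1)$ over the parts with $n_i>1/\alpha$.

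**Theorem 1.3 (Informal).** *For monotone valuations, any matroid, and fixed $\beta<\alpha$, the optimal error at ratio $\alpha$ is at most $\alpha H_\alpha/\varepsilon$. It is $\Omega(H_\beta/\varepsilon)$ once $H_\beta$ is above a constant, for the same range of $\delta$.*

At the ratios of [CNZ20], these errors can be attained efficiently.

**Theorem 1.4 (Informal).** *For every matroid there are polynomial-time $(\varepsilon,0)$-private algorithms with ratio $1/e-\eta$ and error $O(H/(\eta\varepsilon))$ for non-monotone valuations, and with ratio $\alpha=1-1/e-\eta$ and error $O(H_\alpha/(\eta\varepsilon))$ for monotone valuations.*

Thus the factor $r\log n\log(1/\delta)$ of [CNZ20] can be replaced by the logarithm of a count of independent sets, and for constant $\eta$ this is the limit. We do not determine whether polynomial-time algorithms need the factor $1/\eta$. Table 1 summarizes the bounds.

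| Setting | Earlier lower bound | Earlier polynomial-time bound | Optimal error (this work) |
|---|---|---|---|
| Monotone, cardinality, $n/r\to\infty$ | $\Omega(r\log\frac nr)$ if $\delta=0$ [GLM+10]; $\Omega(r\log\frac\varepsilon\delta)$ for large $n$ [CNN23] | $O(r\log n)$ [GKK+24] | $(\alpha+o(1))\,r\log\frac nr$ |
| Any constraint, $H/r\to\infty$ | – | – | $(\alpha-o(1))H$ |
| Monotone, any given matroid | – | $O(r\log n)$ [GKK+24] | $\Omega(H_\beta)$ and $O(H_\alpha)$ |
| Non-monotone, any given constraint | – | $O(r\log n\log\frac1\delta)$ for matroids [CNZ20] | $\Theta(H)$ |

*Table 1: Additive error at a fixed ratio, with the factor $1/\varepsilon$ omitted.*

In all these cases, approximate privacy saves at most a constant factor. Section 6 shows that this is not automatic: for monotone valuations under a certain non-matroid constraint, it saves a logarithmic factor.

### 1.2 Related work

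**Private submodular maximization.** Chaturvedi, Nguyen and Nguyen [CNN23] proved a lower bound for $\delta>0$ under a cardinality constraint. It is $\Omega((\alpha r/\varepsilon)\log(\varepsilon/\delta))$ when $n\ge r(e^\varepsilon-1)/\delta$ and $\alpha\ge4\delta/(e^\varepsilon-1)$, and it does not grow further with $n$. Dhulipala and Li [DL24] extended the bound of [GLM+10] to edge privacy. Dharangutte et al. [DLM+26] study purely multiplicative guarantees for private Max-CSP.

**Lower bounds for a given constraint.** The closest work in spirit is that of Hladík and Tětek [HT24]. For every graph, they determine the error of private minimum spanning tree up to a factor $\log n$. Their objective is linear, their privacy is pure, and they allow no multiplicative loss.

**Selection and random weights.** Bafna and Ullman [BU17] and Steinke and Ullman [SU17] bound private top-$k$ selection by comparing sample values with population values. The latter draw the population from a conjugate prior, and we follow this strategy. Our combinatorial input is the comparison between $\log|\mathcal I|$ and a randomly weighted optimum, due to Talagrand [Tal94] and sharpened by Barvinok and Samorodnitsky [BS07].

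### 1.3 Techniques

A private algorithm cannot overfit a random sample of agents [DFH+15]. We therefore look for a population in which every feasible set has small value, although a sample of about $H$ agents admits a set of much larger value.

In our populations, each agent approves each element $u$ at some rate $\theta_u$, and is satisfied by any approved element. The difficulty is to choose the rates. An arbitrary constraint has no symmetry, and its different parts may call for very different rates. We draw the rates independently from an exponential distribution, which has two effects.

1. The best population value is bounded by a maximum-weight feasible set under exponential weights.
2. The number of approvals of an element in the sample is geometric, that is, a rounded exponential variable on a much larger scale. So the best sample value is governed by the same functional.

This functional is $\Theta(H)$ for every constraint. The ratio of the two scales determines how many copies of each agent can be made before privacy stops preventing overfitting. That calculation gives the exact constant.

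The rounding loses up to $r$, so the case $H=O(r)$ needs separate instances. There we use random directed edges for non-monotone valuations, and random sampling in matroids for monotone ones.

Our algorithm combines Measured Continuous Greedy [FNS11], the fixed samples and the total movement bound of [CNZ20], and the subsampling of [GKK+24]. It draws one noise variable per element and round. The cost of the noise is then again a randomly weighted optimum. Privacy follows by shifting the noise so that the output is preserved, an argument also used for cuts in [DMN23].

## 2 Preliminaries

Let $|\mathcal N|=n\ge1$. We write $x(S)=\sum_{u\in S}x_u$, $x^+=\max(x,0)$ and $x^-=\max(-x,0)$. Logarithms are natural, and $\varepsilon\in(0,1]$ throughout.

### 2.1 Submodular functions

An *agent* is a submodular function $f_I:2^{\mathcal N}\to[0,1]$. Valuations with range $[0,\lambda]$ multiply all errors by $\lambda$. A *coverage agent* has the form $\mathbf 1[S\cap A\ne\emptyset]$. A dataset $D$ is a finite multiset of agents, and $f_D=\sum_{I\in D}f_I$.

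For $y\in[0,1]^{\mathcal N}$, let $R(y)$ contain each $u$ independently with probability $y_u$. The multilinear extension of $f$ is $F(y)=\mathbb E f(R(y))$. We have $\mathbb E f(u\mid R(y))=(1-y_u)\partial_uF(y)$, and $\partial_uF$ is nonincreasing in $y$ when $f$ is submodular.

**Lemma 2.1 ([FMV11, BFNS14]).** *Let $f$ be nonnegative and submodular. Let $R$ be a random subset of $A$, with arbitrary correlations. If each element of $A$ appears with probability $p$, then $\mathbb Ef(R)\ge(1-p)f(\emptyset)+pf(A)$. If each appears with probability at most $p$, then $\mathbb Ef(R)\ge(1-p)f(\emptyset)$.*

**Lemma 2.2 ([CNZ20, proof of Lemma 4.7]).** *Add elements one at a time, starting from $\emptyset$. The positive increments of an agent $h$ sum to at most $1$, and so do the absolute values of its negative increments.*

*Proof.* Let $P$ be the set of elements with positive increments. By submodularity, these increments sum to at most $h(P)-h(\emptyset)\le1-h(\emptyset)$. All increments together sum to at least $-h(\emptyset)$. ∎

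### 2.2 Constraints and matroids

A *constraint* is a down-closed family $\mathcal I\subseteq2^{\mathcal N}$. We delete unusable elements, so all singletons are feasible. With $r=\max_{S\in\mathcal I}|S|$ and $H=\log|\mathcal I|$, we have
$$r\log2\le H\le r\log(en/r).$$
Let $\mathrm{OPT}(D)=\max_{S\in\mathcal I}f_D(S)$.

For a matroid $\mathcal M=(\mathcal N,\mathcal I)$, the convex hull of the independent sets is
$$P(\mathcal M)=\{y\ge0:\ y(X)\le\operatorname{rk}(X)\text{ for all }X\}.$$
Its points can be decomposed into independent sets in polynomial time [Cun84].

**Lemma 2.3 (Swap rounding [CVZ10]).** *Given $y\in P(\mathcal M)$, one can sample an independent set $S$ in polynomial time, without access to $f$, so that $\mathbb Ef(S)\ge F(y)$ for every submodular $f$.*

**Definition 2.4.** For $\alpha\in(0,1]$, the *core* $C_\alpha$ is the smallest maximizer of the supermodular function $\alpha|X|-\operatorname{rk}(X)$. We set $H_\alpha=\log|\{S\in\mathcal I:S\subseteq C_\alpha\}|$.

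The cores form the principal partition of the matroid [Nar97], and they can be computed by submodular minimization. Comparing $C=C_\alpha$ with its supersets and subsets gives
$$\operatorname{rk}(C\cup X)-\operatorname{rk}(C)\ge\alpha|X|\qquad\text{for }X\subseteq\mathcal N\setminus C,\tag{1}$$
$$\operatorname{rk}(C)-\operatorname{rk}(X)\le\alpha|C\setminus X|\qquad\text{for }X\subseteq C.\tag{2}$$

### 2.3 Differential Privacy

**Definition 2.5 ([DMNS06]).** An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-private if $\Pr[\mathcal A(D)\in Q]\le e^\varepsilon\Pr[\mathcal A(D')\in Q]+\delta$ for all events $Q$ and all $D,D'$ that differ by adding or removing one agent.

The definition in [CNZ20] replaces an agent instead. Our lower bounds hold unchanged for that definition: replace agents by the zero function wherever we remove them. Our pure upper bounds lose at most a factor of two.

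**Definition 2.6.** An algorithm with outputs in $\mathcal I$ has *ratio $\alpha$ and error $\mathcal E$* if $\mathbb Ef_D(\mathcal A(D))\ge\alpha\,\mathrm{OPT}(D)-\mathcal E$ for every $D$. Let $\mathrm{Err}_\alpha$ be the infimum of $\mathcal E$ over $(\varepsilon,\delta)$-private algorithms. Define $\mathrm{Err}^{\rm mon}_\alpha$ in the same way for datasets of monotone agents.

**Lemma 2.7 (Exponential Mechanism [MT07]).** *Sampling $S$ from a nonempty family $\mathcal F$ with probability proportional to $e^{\varepsilon f_D(S)}$ is $(\varepsilon,0)$-private, and $\mathbb Ef_D(S)\ge\max_{\mathcal F}f_D-\log|\mathcal F|/\varepsilon$. Hence $\mathrm{Err}^{\rm mon}_\alpha\le\mathrm{Err}_\alpha\le\alpha H/\varepsilon$.*

*Proof.* Adding an agent multiplies each weight, and their sum $Z$, by a factor in $[1,e^\varepsilon]$. The entropy of $S$ equals $\log Z-\varepsilon\mathbb Ef_D(S)$ and is at most $\log|\mathcal F|$. Also $\log Z\ge\varepsilon\max_{\mathcal F}f_D$. For the last claim, use $\mathbb Ef_D(S)\ge\alpha\mathbb Ef_D(S)$. ∎

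### 2.4 Random weights

The next lemma is a version of [BS07, Theorem 3.1] for exponential weights.

**Lemma 2.8.** *Let $\xi_u$ be independent exponential variables of mean $1$, and let $Y=\max_{S\in\mathcal I}\xi(S)$. Then $H\le\mathbb EY\le4H$. If $H\ge1$, then $\mathbb EY^2\le40H^2$.*

*Proof.* We prove the lower bound for all nonempty set families, by induction on the size of the ground set. The empty ground set is trivial. Fix $u$, and suppose that $a$ members of the family omit $u$ and $b$ contain it. If $ab=0$, the inductive hypothesis suffices. Otherwise, condition on $\xi_u$. Jensen's inequality and the inductive hypothesis give
$$\mathbb EY\ge\mathbb E\max(\log a,\ \log b+\xi_u).$$
The right side is $\log a+b/a$ if $a\ge b$, and $\log b+1$ if $a<b$. Both are at least $\log(a+b)$.

For the upper bounds, $\mathbb Ee^{Y/2}\le\sum_{S\in\mathcal I}2^{|S|}\le e^{2H}$. Jensen's inequality gives $\mathbb EY\le4H$. Markov's inequality gives $\Pr[Y>4H+2t]\le e^{-t}$, so $\mathbb EY^2\le16H^2+16H+8$. ∎

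## 3 Monotone Decomposable Submodular Maximization

This section proves two theorems. The first applies to arbitrary constraints.

**Theorem 3.1.** *Let $L\ge30$, and suppose that $H\ge L^2r$ and $\delta\le e^{-L}\varepsilon$. There is a random dataset $D$ of coverage agents such that every $(\varepsilon,\delta)$-private algorithm $\mathcal A$ satisfies*
$$\mathbb E f_D(\mathcal A(D))\le\frac{10}{L}\cdot\frac H\varepsilon,\qquad\text{while}\qquad\mathbb E\,\mathrm{OPT}(D)\ge\left(1-\frac{2\log L+22}{L}\right)\frac H\varepsilon .$$
*Consequently, for every $\alpha\in(0,1]$,*
$$\left(\alpha-\frac{2\log L+32}{L}\right)\frac H\varepsilon\le\mathrm{Err}^{\rm mon}_\alpha\le\mathrm{Err}_\alpha\le\frac{\alpha H}{\varepsilon}.$$

**Theorem 3.2.** *Every matroid satisfies $\mathrm{Err}^{\rm mon}_\alpha\le\alpha H_\alpha/\varepsilon$. For all $0<\beta<\alpha\le1$ there is $c=c(\alpha,\beta)>0$ such that every matroid with $H_\beta\ge1/c$ satisfies $\mathrm{Err}^{\rm mon}_\alpha\ge cH_\beta/\varepsilon$ whenever $\delta\le c\varepsilon$.*

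We first bound what a private algorithm can achieve on a random dataset. We then construct the instances for Theorem 3.1, and finally turn to matroids.

### 3.1 Privacy Analysis

The two lemmas of this subsection do not use monotonicity.

**Lemma 3.3.** *Draw agents $h_1,\dots,h_m$ independently from a distribution $\mathcal P$, and let $D$ contain $g$ copies of each. For every $(\varepsilon,\delta)$-private $\mathcal A$ and every $a\ge0$,*
$$\mathbb Ef_D(\mathcal A(D))\le gm\left[a+e^{g\varepsilon}\left(\max_{S\in\mathcal I}\mathbb E_{h\sim\mathcal P}(h(S)-a)^++\frac\delta\varepsilon\right)\right].$$

*Proof.* Let $D_{-i}$ omit the $g$ copies of $h_i$. Apply Definition 2.5 $g$ times to compare $D$ with $D_{-i}$. This gives the factor $e^{g\varepsilon}$ and the additive term $\delta\sum_{j<g}e^{j\varepsilon}\le e^{g\varepsilon}\delta/\varepsilon$. For fixed agents, the function $(h_i(\cdot)-a)^+$ has range in $[0,1]$. Therefore
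$$\mathbb E\,(h_i(\mathcal A(D))-a)^+\le e^{g\varepsilon}\left(\mathbb E\,(h_i(\mathcal A(D_{-i}))-a)^++\delta/\varepsilon\right).$$
The set $\mathcal A(D_{-i})$ is independent of $h_i$, so the expectation on the right is at most the maximum in the statement. Now use $h_i\le a+(h_i-a)^+$ and sum over the agents. ∎

The next lemma turns any constant gap between sample and population into a lower bound. Averaging several draws into one agent keeps the factor $e^{g\varepsilon}$ out of the approximation ratio.

**Lemma 3.4.** *Let $\gamma\in(0,1]$ and $M\ge37/\gamma^2$. Suppose that independent draws $h,h_1,\dots,h_M$ from $\mathcal P$ satisfy*
$$\max_{S\in\mathcal I}\mathbb Eh(S)\le a,\qquad\mathbb E\max_{S\in\mathcal I}\frac1M\sum_{i=1}^Mh_i(S)\ge b,\qquad\alpha b-a\ge\gamma .$$
*If $\delta\le\gamma\varepsilon/12$, then $\mathrm{Err}_\alpha\ge\gamma^3M/(300\varepsilon)$. If $\mathcal P$ is supported on monotone agents, the same bound holds for $\mathrm{Err}^{\rm mon}_\alpha$.*

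*Proof.* Put
$$k=\lceil36/\gamma^2\rceil\le37/\gamma^2,\qquad m=\lfloor M/k\rfloor\ge\frac M{2k},\qquad g=\lfloor1/\varepsilon\rfloor\ge\frac1{2\varepsilon}.$$
Form $m$ agents, each the average of $k$ fresh draws, and let $D$ contain $g$ copies of each.

On a fixed feasible set, such an agent has mean at most $a$ and standard deviation at most $1/(2\sqrt k)\le\gamma/12$. Lemma 3.3 gives
$$\mathbb Ef_D(\mathcal A(D))\le gm(a+e\gamma/6)\le gm(a+\gamma/2).$$

The average of $M$ draws is the mean of the averages over all subsets of $mk$ draws. By convexity of the maximum, $\mathbb E\,\mathrm{OPT}(D)\ge gmb$. The error is therefore at least $gm\gamma/2\ge\gamma M/(8k\varepsilon)\ge\gamma^3M/(300\varepsilon)$. ∎

### 3.2 The Hard Instances

For rates $\theta\in\mathbb R_{\ge0}^{\mathcal N}$ and an integer $m\ge1$, define a distribution $\mathcal P_{\theta,m}$ on coverage agents as follows. Draw independent $N_u\sim\mathrm{Poisson}(\theta_u/m)$, and set $h(S)=\min(1,N(S))$. Then
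$$\mathbb Eh(S)\le\theta(S)/m.\tag{3}$$

**Lemma 3.5.** *Let $K_u\sim\mathrm{Poisson}(\theta_u)$ be independent. Let $X$ be an integer-valued function of $K$ with $0\le X\le\max_{S\in\mathcal I}K(S)$. Then $m$ independent draws from $\mathcal P_{\theta,m}$ satisfy*
$$\mathbb E\max_{S\in\mathcal I}\sum_{i=1}^mh_i(S)\ge\mathbb EX-\frac{\mathbb EX^2}{2m}.$$

*Proof.* By Poisson splitting, we may generate the agents by creating $K_u$ balls labelled $u$ and giving each ball to an independent uniformly random agent. Given $K$, fix a feasible set $S$ with $K(S)\ge X$, and fix $X$ balls with labels in $S$.

Every agent who receives one of these balls has $h_i(S)=1$. The number of such agents is at least $X$ minus the number of pairs of these balls that go to the same agent. The expected number of such pairs is $\binom X2/m$. ∎

*Proof of Theorem 3.1.* Set
$$m=\lceil H\rceil\le2H,\qquad g=\left\lfloor\frac{L-2\log L}{\varepsilon}\right\rfloor,\qquad\tau=\frac1{e^L-1}\le2e^{-L}.$$
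Let $\theta_u=\tau\xi_u$, with $\xi$ as in Lemma 2.8. Given $\theta$, draw $m$ agents from $\mathcal P_{\theta,m}$, and let $D$ contain $g$ copies of each.

*The algorithm.* Apply Lemma 3.3 conditionally on $\theta$, with $a=0$. Then use (3) and Lemma 2.8:
$$\mathbb Ef_D(\mathcal A(D))\le ge^{g\varepsilon}\left(\tau\,\mathbb EY+\frac{m\delta}{\varepsilon}\right)\le\frac L\varepsilon\cdot\frac{e^L}{L^2}\left(8He^{-L}+2He^{-L}\right)=\frac{10H}{L\varepsilon}.$$

*The optimum.* After averaging over $\theta$, the counts $K_u$ are independent, and
$$\Pr[K_u=k]=\int_0^\infty e^{-x}e^{-\tau x}\frac{(\tau x)^k}{k!}\,dx=\frac{\tau^k}{(1+\tau)^{k+1}}=(1-e^{-L})e^{-Lk}.$$
So $K$ has the same law as $(\lfloor\xi_u/L\rfloor)_u$. For $X=\max_{S\in\mathcal I}K(S)$, Lemma 2.8 gives
$$\mathbb EX\ge\frac HL-r\ge\frac HL-\frac H{L^2},\qquad\frac{\mathbb EX^2}{2m}\le\frac{20H}{L^2}.$$
Apply Lemma 3.5 conditionally on $\theta$, and average. Since $g\ge(L-2\log L-1)/\varepsilon$,
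$$\mathbb E\,\mathrm{OPT}(D)\ge g\,\frac HL\left(1-\frac{21}L\right)\ge\left(1-\frac{2\log L+22}{L}\right)\frac H\varepsilon .$$

The error of any algorithm is at least $\alpha\,\mathbb E\,\mathrm{OPT}(D)-\mathbb Ef_D(\mathcal A(D))$, which gives the lower bound. The upper bound is Lemma 2.7. ∎

### 3.3 Matroids

The elements outside the core contribute nothing to the error.

**Lemma 3.6.** *Suppose there is an algorithm for monotone agents on the restriction $\mathcal M|C_\alpha$ with ratio $\alpha$ and error $\mathcal E$. Then there is one on $\mathcal M$ with the same ratio, error and privacy, and polynomial overhead.*

*Proof.* Write $C=C_\alpha$ and $f=f_D$. By (1), the constant vector $\alpha$ lies in $P(\mathcal M/C)$. So, without reading the data, we can sample an independent set $R$ of $\mathcal M/C$ that contains each element of $\mathcal N\setminus C$ with probability $\alpha$.

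Run the given algorithm on the agents $f_I(\cdot\cup R)-f_I(R)$ to obtain $S\subseteq C$. Output $S\cup R$, which is independent. Each agent is transformed separately, so privacy is preserved.

Let $S^*$ be optimal, and put $S_1=S^*\cap C$ and $S_2=S^*\setminus C$. Then
$$\mathbb Ef(S\cup R)\ge(1-\alpha)\,\mathbb Ef(R)+\alpha\,\mathbb Ef(S_1\cup R)-\mathcal E.$$
Monotonicity and Lemma 2.1, applied to $R\cap S_2$, give
$$\mathbb Ef(R)\ge\alpha f(S_2),\qquad\mathbb Ef(S_1\cup R)\ge\alpha f(S^*)+(1-\alpha)f(S_1).$$
Since $f(S_1)+f(S_2)\ge f(S^*)$, we conclude that $\mathbb Ef(S\cup R)\ge\alpha f(S^*)-\mathcal E$. ∎

*Proof of Theorem 3.2.* The upper bound follows from Lemmas 2.7 and 3.6.

For the lower bound, use agents that depend only on $C_\beta$, and intersect the output with $C_\beta$. We may thus assume that $\mathcal N=C_\beta$ and $H=H_\beta$. Choose $L\ge30$ with $(2\log L+32)/L\le\alpha/2$, and require $c\le\min(e^{-L},\alpha/2)$. If $H\ge L^2r$, Theorem 3.1 finishes the proof. So assume that $r>H/L^2$.

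We use a sampling argument in the style of Karger [Kar98]. Give each element a Poisson clock of rate $1$, and let $W_t$ be the set of elements whose clocks have rung by time $t$. Put $\rho(t)=\mathbb E\operatorname{rk}(W_t)$. The rank increases exactly when the clock of an element outside the current span rings. By (2),
$$\rho'(t)=\mathbb E\,|\mathcal N\setminus\operatorname{span}(W_t)|\ge\frac{r-\rho(t)}{\beta}.$$
Hence $\rho(t)\ge r(1-e^{-t/\beta})$.

Let $\sigma=(\alpha-\beta)/2$ and $M=\lceil r/\sigma\rceil$, and take $\theta_u=\beta\sigma$ for all $u$. By (3), the distribution $\mathcal P_{\theta,M}$ satisfies the first condition of Lemma 3.4 with $a=\beta\sigma r/M$.

In Lemma 3.5, take $X=\operatorname{rk}\{u:K_u\ge1\}$. Then $X\le r\le\sigma M$ and $\mathbb EX=\rho(\beta\sigma)\ge r\sigma(1-\sigma/2)$. Thus
$$\mathbb EX-\frac{\mathbb EX^2}{2M}\ge(1-\sigma/2)\,\mathbb EX\ge r\sigma(1-\sigma).$$
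So the second condition holds with $b=r\sigma(1-\sigma)/M$. Moreover,
$$\alpha b-a\ge\frac{r\sigma}{M}(\alpha-\sigma-\beta)=\frac{r\sigma^2}{M}\ge\frac{\sigma^3}{2}.$$
Finally, $M\ge r>H/L^2$. For small enough $c$, Lemma 3.4 applies with $\gamma=\sigma^3/2$ and gives error at least $cH/\varepsilon$. ∎

## 4 Non-monotone Decomposable Submodular Maximization

For non-monotone agents, a single large feasible set already forces error proportional to its size. This removes the hypothesis on $H/r$.

**Theorem 4.1.** *For every $\alpha\in(1/4,1]$ there is $c=c(\alpha)>0$ such that, for every constraint with $H\ge1/c$ and every $\delta\le c\varepsilon$,*
$$cH/\varepsilon\le\mathrm{Err}_\alpha\le\alpha H/\varepsilon .$$

*Proof.* The upper bound is Lemma 2.7. Take $L=400$, so that $(2\log L+32)/L<1/8$, and require $c\le e^{-L}$. If $H\ge L^2r$, Theorem 3.1 gives error at least $H/(8\varepsilon)$.

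Otherwise, let $B$ be a feasible set of size $r>H/L^2$. Draw $v,w$ independently and uniformly from $B$, and set
$$h(S)=\mathbf 1[v\in S,\ w\notin S].$$
This is a directed cut function, so it is submodular. If $S$ contains a fraction $x$ of $B$, then $\mathbb Eh(S)=x(1-x)\le1/4$.

Let $\gamma=(\alpha-1/4)/2$ and $M=\lfloor\gamma r\rfloor$. Given $M$ draws $(v_i,w_i)$, the set $S=\{v_1,\dots,v_M\}$ is feasible. Each $w_i$ is independent of $S$, so it lies in $S$ with probability at most $M/r\le\gamma$.

We may therefore take $a=1/4$ and $b=1-\gamma$ in Lemma 3.4, and then $\alpha b-a\ge\gamma$. For small enough $c$, we have $M\ge37/\gamma^2$ and $\gamma^3M/300\ge cH$. ∎

The threshold $1/4$ cannot be lowered. For $\mathcal I=2^{\mathcal N}$, a uniformly random set has ratio $1/4$ and error zero [FMV11]. Some lower bound on $H$ is also needed, since for $n=1$ a random set has ratio $1/2$.

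## 5 A Matching Algorithm for Matroids

We assume an independence oracle and a value oracle for each agent. As in [GKK+24], access to individual agents is needed for subsampling. The algorithms of [CNZ20] query only the sum.

---

**Algorithm 1: Perturbed Measured Continuous Greedy**

1. Set $T=\lceil7/\eta\rceil$, $s=32(nT)^5$ and $p=1-e^{-\varepsilon}$. Form $D'$ by keeping each agent independently with probability $p$.
2. For $j\in[s]$, $t\in[T]$ and $u\in\mathcal N$, draw independent bits $Z_{j,t,u}$ of mean $1/T$ and independent Laplace variables $\zeta_{t,u}$ of scale $3$. Set $R_j=\emptyset$ for all $j$.
3. For $t=1,\dots,T$, set $B_t=\emptyset$ and repeat the following step.
   - Call $u$ a *candidate* if $u\notin B_t$ and $B_t\cup\{u\}\in\mathcal I$. Its *score* is $w(u)+\zeta_{t,u}$, where $w=\sum_{I\in D'}w_I$ and
   $$w_I(u)=\frac1s\sum_{j=1}^s\left[Z_{j,t,u}\,f_I(u\mid R_j)^+-\frac1T\,f_I(u\mid R_j)^-\right].$$
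   - If no candidate has positive score, end round $t$.
   - Otherwise pick a candidate $u$ of largest score, breaking ties in a fixed order. Add it to $B_t$ and to every $R_j$ with $Z_{j,t,u}=1$.
4. Let $y_u=1-(1-1/T)^{|\{t\,:\,u\in B_t\}|}$. Return the swap rounding of $y$.

---

The two signs of a marginal gain are weighted differently in $w_I$. Both weights have mean $1/T$. The first makes the positive gains of picked elements lie along one chain. The second bounds the negative gains of all elements, picked or not.

**Theorem 5.1.** *Let $\alpha_0=1-1/e$ for monotone agents and $\alpha_0=1/e$ otherwise, and let $0<\eta<\alpha_0$. Algorithm 1 is $(\varepsilon,0)$-private and runs in time polynomial in $n$, $|D|$ and $1/\eta$. It has ratio $\alpha_0-\eta$ and error $400H/(\eta\varepsilon)$.*

For monotone agents, Lemma 3.6 then replaces $H$ by $H_{\alpha_0-\eta}$, which gives Theorem 1.4. The running time is immediate. We prove utility and privacy in turn.

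### 5.1 Function Estimation

Fix $D'$. Let $f'=f_{D'}$, with multilinear extension $F'$, and let $V=\mathrm{OPT}(D')$. A *state* is a tuple $(B_1,\dots,B_t)$ of independent sets with $t\le T$. It determines the sets $R_j$ as functions of $Z$, and a point $y$ by the formula in line 4. Since $y\le\frac1T\sum_i\mathbf 1_{B_i}$, we have $y\in P(\mathcal M)$. Lemma 2.3 then gives $F'(y)\le V$.

Adding a candidate $u$ to $B_t$ changes $F'(y)$ by exactly
$$\bar w(u)=\tfrac1T(1-y_u)\,\partial_uF'(y).$$

**Lemma 5.2.** *With probability at least $1-1/T$, we have $|w(u)-\bar w(u)|\le V/(nT^2)$ for all states and all candidates.*

*Proof.* Fix a state and a candidate $u$. The sets $R_j$ are independent copies of $R(y)$. Since $u\notin B_t$, the bit $Z_{j,t,u}$ is independent of $R_j$. So $w(u)$ is an average of $s$ independent terms of mean $\bar w(u)$.

By submodularity and nonnegativity, each term has absolute value at most
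$$\sum_{I\in D'}\Big(f_I(\emptyset)+\sum_vf_I(\{v\})\Big)\le2nV.$$
If $V=0$, there is nothing to prove. Otherwise Hoeffding's inequality bounds the failure probability by $2e^{-s/(8n^4T^4)}=2e^{-4nT}$. A union bound over at most $nT2^{nT}$ pairs finishes the proof. ∎

### 5.2 Utility Analysis

Assume the event of Lemma 5.2. Let $S^*$ be optimal for $f'$. Let $y^t$ be the point after round $t$, and put $F_t=F'(y^t)$. Define
$$\Lambda_t=2\max_{S\in\mathcal I}\sum_{u\in S}|\zeta_{t,u}|.$$
By Lemma 2.8, $\mathbb E\Lambda_t\le24H$.

**One round.** Sort the elements of $S^*\cap\operatorname{span}(B_t)$ by the time at which they enter the span of the picks of round $t$. The $i$-th of them is not spanned by the first $i-1$ picks, because $S^*$ is independent. So it is a candidate at the $i$-th pick. The other elements of $S^*$ are candidates when the round ends, and their scores are then nonpositive. All picks have positive scores.

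The total score of the picks is therefore at least the total score of $S^*$, where each $o\in S^*$ is evaluated at the step just assigned to it. With $\bar w(o)$ evaluated at that same step, Lemma 5.2 gives
$$F_t-F_{t-1}\ge\sum_{o\in S^*}\bar w(o)-\frac{2V}{T^2}-\Lambda_t.\tag{4}$$

Put $a_o=\mathbb Ef'(o\mid R(y^t))=(1-y^t_o)\partial_oF'(y^t)$. Partial derivatives only decrease during the round, and $(1-y_o^{t-1})/(1-y_o^t)$ is either $1$ or $T/(T-1)$. Hence
$$T\bar w(o)\ge a_o-\frac{a_o^-}{T-1}.$$

By submodularity, $\sum_{o\in Q}a_o\ge\mathbb Ef'(R(y^t)\cup Q)-F_t$ for every $Q\subseteq S^*$. We use this twice.

- For $Q=\{o:a_o<0\}$, it gives $\sum_oa_o^-\le F_t\le V$.
- For $Q=S^*$, it gives $\sum_oa_o\ge c_tV-F_t$. Here $c_t=1$ for monotone agents. In general $c_t=(1-1/T)^t$, by Lemma 2.1 applied to $f'(\cdot\cup S^*)$.

Substituting in (4), we obtain
$$F_t-F_{t-1}\ge\frac{c_tV-F_t}{T}-\frac{4V}{T^2}-\Lambda_t .$$

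**All rounds.** Let $\kappa=(1+1/T)^{-1}\ge1-1/T$. Since $F_0\ge0$, the recurrence yields
$$F_T\ge\frac VT\sum_{t=1}^T\kappa^{T-t+1}c_t-\frac{4V}T-\sum_t\Lambda_t .$$
For monotone agents, the first term equals $(1-\kappa^T)V\ge(1-1/e-1/T)V$. In general, it is at least $(1-1/T)^{T+1}V\ge(1/e-1/T)V$. Outside the event of Lemma 5.2 we still have $F_T\ge0$. By Lemma 2.3, the output $S$ therefore satisfies
$$\mathbb E[f'(S)\mid D']\ge(\alpha_0-6/T)V-24TH.\tag{5}$$

**From the sample to the dataset.** We have $\mathbb EV\ge p\,\mathrm{OPT}(D)$. For each fixed $Q\in\mathcal I$,
$$\mathbb Ee^{f'(Q)/T}=\prod_{I\in D}\left(1+p(e^{f_I(Q)/T}-1)\right)\le\exp\left(\tfrac1T(1+\tfrac1T)\,pf_D(Q)\right).$$
Summing over $Q$ and applying Jensen's inequality gives
$$\mathbb E\max_{Q\in\mathcal I}\left[f'(Q)-(1+\tfrac1T)\,pf_D(Q)\right]\le TH.$$
Together with (5), this yields
$$\mathbb Ef_D(S)\ge(\alpha_0-7/T)\,\mathrm{OPT}(D)-25TH/p.$$
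The utility claim follows from $7/\eta\le T\le8/\eta$ and $p\ge\varepsilon/2$.

### 5.3 Privacy Analysis

The *transcript* is the ordered list of picks in each round. The output is a post-processing of the transcript.

**Lemma 5.3.** *Fix $Z$ and $D'$. Adding an agent $I$ to $D'$ multiplies the probability of any transcript by at most $2$.*

*Proof.* Fix a transcript. It determines the candidates and the sets $R_j$ at every step, including the step that ends each round. While $u$ remains a candidate in a round, its membership in each $R_j$ does not change, and these sets grow. So $w_I(u)$ is nonincreasing during that time.

For each pair $(t,u)$, evaluate $w_I(u)$ at the last step of round $t$ at which $u$ is a candidate. If $u$ is picked in that round, let $d_{t,u}$ be this value. Otherwise let $d_{t,u}$ be the minimum of this value and $0$.

Suppose that noise $\zeta$ produces the transcript on $D'\cup\{I\}$. Remove $I$ and use the noise $\zeta+d$. At every step of the transcript, no candidate's score increases, and the score of the picked element is unchanged. So $\zeta+d$ produces the same transcript on $D'$.

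We claim that $\|d\|_1\le2$. Fix $j$.

- *Positive terms.* These can increase $|d_{t,u}|$ only if $u$ is picked and $Z_{j,t,u}=1$. They are then the positive increments of $f_I$ along the growth of $R_j$. By Lemma 2.2, they sum to at most $1$ over all rounds.
- *Negative terms.* Fix a round $t$. Order $\mathcal N$ by listing first the elements of $R_j$ at the end of the round, in order of insertion, and then all other elements. At the last step at which $u$ is a candidate, either $u\in R_j$ and its marginal is zero, or $R_j$ consists of predecessors of $u$. By submodularity, $f_I(u\mid R_j)^-$ is at most the negative part of the increment of $u$ in this order. By Lemma 2.2, these quantities sum to at most $1$. They have weight $1/T$, so all rounds together contribute at most $1$.

Averaging over $j$ proves the claim. The vector $d$ does not depend on $\zeta$. Translation by $d$ changes the density of $\zeta$ by a factor of at most $e^{2/3}<2$. ∎

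We finish with the subsampling argument of [GKK+24, Lemma 3.1]. Let $P$ be the probability of a transcript on input $D$. On input $D\cup\{I\}$, its probability is $(1-p)P+pP'$, where $0\le P'\le2P$ by Lemma 5.3. This lies between $(1-p)P=e^{-\varepsilon}P$ and $(1+p)P\le e^\varepsilon P$. Theorem 5.1 follows. ∎

## 6 A Constraint under Which Approximate Privacy Helps

Consider monotone agents, and let $\delta/\varepsilon$ be a small constant. By Theorem 3.2, on any matroid an $(\varepsilon,\delta)$-private algorithm with ratio $3/4$ and error $\mathcal E$ implies an $(\varepsilon,0)$-private one with ratio $1/2$ and error $O(\mathcal E+1/\varepsilon)$. We show that this fails for general constraints.

Let $q$ be a large multiple of $100$, and let $\mathcal N=[q]^2$. A *line* is a row or a column. A set is feasible if it is contained in the union of $q/10$ lines and $q$ extra cells.

**Theorem 6.1.** *For monotone agents under this constraint, every $(\varepsilon,0)$-private algorithm with ratio $1/2$ has error $\Omega(q\log q/\varepsilon)$. For $\delta>0$, there is an $(\varepsilon,\delta)$-private algorithm with ratio $3/4$ and error $O(q\log(2+\varepsilon/\delta)/\varepsilon)$.*

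*Proof of the lower bound.* Draw a uniform permutation $\pi$. For each $i$, take $g=\lfloor\log q/(10\varepsilon)\rfloor$ copies of the agent $\mathbf 1[(i,\pi(i))\in S]$. The optimum is $gq$.

Each line contains exactly one cell of $\pi$. So a feasible set of value at least $0.3gq$ has at least $q/5$ cells of $\pi$ among its extra cells. For a fixed set, this has probability at most $2^q(2/q)^{q/5}$.

Compare the algorithm's output with its output on the empty dataset. By privacy, it reaches value $0.3gq$ with probability at most $e^{\varepsilon gq}\,2^q(2/q)^{q/5}=o(1)$. Its error is thus at least $(0.2-o(1))gq$. ∎

*Proof of the upper bound.* Let $U_0$ be the union of $q/100$ uniformly random rows. Let $U$ be the union of $U_0$ with $q/100$ uniformly random columns. Put $\Delta=10^4$. We first show that every nonnegative monotone submodular $h$ satisfies
$$\sum_u\mathbb Eh(u\mid U)\le\Delta\,\mathbb Eh(U_0).\tag{6}$$

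Let $\phi$ be monotone and submodular on $[q]$, and let $J$ be a uniform subset of size $q/100$. Expected increments along a random ordering are nonincreasing, so
$$\sum_j\mathbb E\phi(j\mid J)\le100\,\mathbb E[\phi(J)-\phi(\emptyset)].$$
For fixed $U_0$ and $i$, apply this to $\phi(J)=h(U_0\cup(\{i\}\times J))$. It shows that the cells of row $i$ contribute at most $100\,[h(U_0\cup(\{i\}\times[q]))-h(U_0)]$. Sum over $i$, and apply the same inequality to $\phi(J)=h(J\times[q])$. This proves (6).

Let $x_u=\mathbb Ef_D(u\mid U)$. By (6), one agent changes $x$ by at most $\Delta$ in $\ell_1$ norm, and $\|x\|_1\le\Delta\,\mathrm{OPT}(D)$. Set
$$b=2\Delta/\varepsilon,\qquad A=b\,(20+\log(1+\varepsilon/\delta)).$$
Add to each $x_u$ independent truncated Laplace noise [GDGK20], with density proportional to $e^{-|z|/b}$ on $[-A,A]$. For neighboring datasets, the two output densities are within a factor $e^{\varepsilon/2}$ on their common support. The mass outside it is at most
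$$\frac{\Delta\,e^{-(A-\Delta)/b}}{2b(1-e^{-A/b})}\le\varepsilon e^{-A/b}\le\delta .$$
So this release is $(\varepsilon/2,\delta)$-private.

Let $W$ be the set of cells whose noisy value exceeds $2A$. Then $x_u>A$ on $W$ and $x_u\le3A$ outside $W$. In particular, $|W|\le\varepsilon\,\mathrm{OPT}(D)/40$.

Run the Exponential Mechanism with parameter $\varepsilon/2$ over all unions of at most $q/10$ lines and at most $q$ cells of $W$. By composition, the whole algorithm is $(\varepsilon,\delta)$-private. There are at most $2^{2q+|W|}$ choices, so this step loses at most $4q/\varepsilon+\mathrm{OPT}(D)/20$.

It remains to exhibit a good choice. By monotonicity, some optimal set is a full union of $q/10$ lines and $q$ extra cells. By Lemma 2.1, we can discard a fifth of its lines and keep value at least $\frac45\mathrm{OPT}(D)$. Add the $q/50$ lines of $U$ in their place, and delete the extra cells outside $W$. By submodularity, the deletion costs at most $3Aq$ in expectation over $U$.

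So some choice has value at least $\frac45\mathrm{OPT}(D)-3Aq$. The algorithm therefore has ratio $3/4$ and error $3Aq+4q/\varepsilon$. ∎
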